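\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{redrule}{Reduction Rule}

\newcommand{\SAT}[1]{\ensuremath{\mathrm{SAT}^{\mathsf{lin}}_{\mathsf{#1}}}}
\newcommand{\Lang}[1]{\ensuremath{\mathcal{L}^{\mathsf{lin}}_{\mathsf{#1}}}}
\newcommand{\bigoh}{\mathcal{O}}
\newcommand{\infobox}[1]{\begin{center}\fbox{\parbox{0.94\textwidth}{#1}}\end{center}}

\title{One Reduction Rule for Satisfiability\\ in Pearl's Causal Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ganian, Gr\"undel, and Wietheger proved that satisfiability for the linear probabilistic fragment of Pearl's Causal Hierarchy is in $\mathsf{XP}$ when parameterized by primal treewidth, and fixed-parameter tractable when the domain size is a parameter as well. We give a simpler proof, which consists of a single reduction rule. The rule trades one random variable for a few real unknowns, and applying it to every variable leaves a small linear program. Once random variables are viewed as step functions on the unit interval, the rule is correct because a set can be cut into pieces of any nonnegative lengths that add up to its own. The proof uses no conditional probabilities, no invariant over the bags of a decomposition, and no duality.
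\end{abstract}

\section{Introduction}

Pearl's Causal Hierarchy (PCH)~\cite{Pearl} sorts statements about a random system into three layers: probabilistic, causal, and counterfactual. A typical statement of the first layer is
\[
\Pr(\text{Smoker}=\text{yes}\wedge\text{Cough}=\text{yes})\ \ge\ 2\Pr(\text{Fever}=\text{yes}).
\]
The \textsc{Satisfiability} problem asks whether a set of such statements holds in some \emph{Structural Causal Model} (SCM). For statements that are linear in the probabilities, the three layers give the problems \SAT{prob}, \SAT{causal}, and \SAT{counterfact}. All three are $\mathsf{NP}$-complete~\cite{FHM,MII}.

Ganian, Gr\"undel, and Wietheger~\cite{GGW} studied these problems with respect to the number $n$ of variables, the domain size $d$, and the \emph{primal treewidth} $k$. The latter is the treewidth of the graph that joins two variables if they appear inside a common $\Pr(\cdot)$. Their main theorem~\cite[Theorem~5]{GGW} states that \SAT{prob} is tractable when this graph is tree-like, although a single constraint may combine probabilities from all over the graph. The aim of this article is a simpler proof of that theorem.

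\paragraph*{Contributions.}
We derive the full theorem from one reduction rule, whose correctness proof takes one paragraph.

\infobox{\SAT{prob} is \textbf{(1)} in $\mathsf{XP}$ for the parameter $k$, and \textbf{(2)} in $\mathsf{FPT}$ for the parameter $d+k$ (Theorem~\ref{thm:main}).}

\noindent
We rely on the same two external results as~\cite{GGW}: an algorithm for tree decompositions and one for linear programs (LPs). As in~\cite{GGW}, the algorithm returns a model if there is one. Our model is an explicit list of at most $nd^{k+1}$ outcomes with their probabilities.

The other algorithmic theorem of that paper~\cite[Theorem~11]{GGW} follows by a substitution, which gives a stronger result on the second layer.

\infobox{\textbf{(3)} \SAT{counterfact} is in $\mathsf{FPT}$ for the parameter $d+n$, and \textbf{(4)} \SAT{causal} is in $\mathsf{XP}$ for the parameter $n$ (Corollary~\ref{cor:causal}).}

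\paragraph*{Proof Techniques.}
The proof in~\cite{GGW} begins by writing down the entire LP. It has a distribution for each bag of a nice tree decomposition and consistency constraints between adjacent bags, and it locates each term in a bag using the fact that every clique lies in one. The main work is to turn an LP solution into a model. This is done by traversing the tree, creating a hidden variable with a conditional distribution for each bag assignment of positive mass, and checking that these distributions are valid. An induction then shows that every bag receives the intended marginal, with cases for the type of step and for events of probability zero.

Two changes make this work unnecessary. First, we remove only one variable $V$ at a time, and we write the consistency requirement for its neighborhood $N$ \emph{in the input language}, using ordinary terms $\Pr(N=a)$. Later steps handle these terms like any others. Hence there is no global construction to verify, and no invariant about marginals to maintain. Second, we place all models on the same probability space, the unit interval. To restore $V$, we then only cut each set $\{N=a\}$ into $d$ pieces. The other variables remain the same functions, so nothing about them has to be checked again. Since we never divide, probability zero is not a special case.

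\paragraph*{Related Work.}
The LP left by our rule is a local-marginal LP of the same kind as in~\cite{GGW}; our contribution is its derivation. The exactness of such LPs goes back to Vorob'ev~\cite{Vorobev} and is familiar as the junction tree theorem~\cite{WJ}, whose usual proof multiplies conditional distributions along the tree. Polyhedral versions are due to Bienstock and Mu\~noz~\cite{BM} and to Kolman and Kouteck\'y~\cite{KK}. Andersen and Pretolani~\cite{AP} gave compact formulations for probabilistic satisfiability of clauses on partial $k$-trees; we have not compared their argument with ours in detail. Another route is to dualize the exponential LP over all assignments. The dual can be solved by the ellipsoid method, as Georgakopoulos et al.~\cite{GKP} did for a special case, or compressed as in Guestrin et al.~\cite{GKPV}. That route needs LP duality on top of a dynamic program, and a further step to recover a model. We use none of these results.

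The ingredients that we combine have appeared elsewhere. Eliminating variables along an ordering of small width is classical, see Dechter~\cite{Dechter}. The closest relative of our rule is quantifier elimination for sets with cardinality constraints. The cutting step is the continuous analogue of a lemma stated by Kuncak and Rinard~\cite[Lemma~1]{KR}, who apply it to the Venn regions of all set variables; Suter et al.~\cite{SSK} decompose such formulas to avoid considering all regions. A discrete form of the cutting also occurs in the introduce case of the induction in~\cite[Lemma~1]{KK}. Certifying membership in a convex hull by subsets of the unit interval is the method of Zuckerberg~\cite{Zuckerberg}, in the form given by Gupte et al.~\cite{GKRW}; B\"armann et al.~\cite{BMS} apply it to a class of cycle-free instances. Finally, Section~\ref{sec:causal} uses the response functions of Balke and Pearl~\cite{BP}, which also underlie~\cite[Lemma~10]{GGW}.

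\section{Preliminaries}\label{sec:prelims}

Let $\mathbf V$ be a set of $n\ge1$ variables with a common domain $D$ of size $d\ge1$. For $N\subseteq\mathbf V$, we write $D^N$ for the set of assignments $N\to D$. A problem with input $I$ and parameter $\kappa$ is in $\mathsf{FPT}$ if it can be solved in time $f(\kappa)|I|^{\bigoh(1)}$, and in $\mathsf{XP}$ if it can be solved in time $|I|^{f(\kappa)}$, for some computable $f$.

\paragraph*{Syntax.}
A \emph{proposition} is a Boolean combination of \emph{atoms} $V=v$, where $V\in\mathbf V$ and $v\in D$. For $a\in D^N$, we abbreviate $\bigwedge_{W\in N}(W=a(W))$ by $N=a$. An \emph{intervention} $\gamma$ is an assignment to some of the variables. A \emph{term} has the form $\Pr(\eta)$. On the layer $\mathsf{prob}$, the event $\eta$ is a proposition $\varepsilon$. On the layer $\mathsf{causal}$ it has the form $[\gamma]\,\varepsilon$, and on the layer $\mathsf{counterfact}$ it is a Boolean combination of events of that form. A term without variables is read as the constant $0$ or $1$. In particular, $\Pr(N=a)$ is $1$ if $N=\emptyset$.

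A \emph{formula} $\phi\in\Lang{\circledast}$ is a finite set of linear constraints over terms of the layer $\circledast$. We allow rational coefficients and constants and the relations $\le$, $=$, and $<$, which covers the syntax of~\cite{GGW}. The encoding length of $\phi$, including the list of its variables, is $|\phi|$.

\paragraph*{Semantics.}
A (recursive) SCM consists of hidden variables whose joint value $u$ ranges over a finite set, a distribution $\mathbb P$ on that set, a linear order on $\mathbf V$, and for each $V\in\mathbf V$ a function $f_V$ that computes the value of $V$ from $u$ and the values of the earlier variables. Thus $u$ determines an \emph{outcome} in $D^{\mathbf V}$, on which propositions are evaluated. The outcome \emph{under $\gamma$} is obtained by first replacing $f_V$ with the constant $\gamma(V)$ for each $V$ assigned by $\gamma$. The event $[\gamma]\,\varepsilon$ holds if this outcome satisfies $\varepsilon$. The value of $\Pr(\eta)$ is the total probability of those $u$ for which $\eta$ holds.

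\paragraph*{Primal Treewidth.}
The \emph{primal graph} $G_\phi$ has vertex set $\mathbf V$, and two variables are adjacent if some term contains both. A \emph{tree decomposition} of a graph is a tree whose nodes carry \emph{bags} of vertices, such that every edge lies in a bag and the nodes containing any given vertex form a nonempty subtree. Its width is the maximum bag size minus one, and $\mathrm{tw}(\phi)$ is the least width of a tree decomposition of $G_\phi$. Bodlaender's algorithm~\cite{Bodlaender} finds a decomposition of width $k=\mathrm{tw}(\phi)$ in time $2^{\bigoh(k^3)}n$.

To \emph{eliminate} a vertex is to turn its neighborhood into a clique and then delete it. An \emph{elimination ordering of width at most $k$} lists all vertices so that each has at most $k$ neighbors when its turn comes. It is standard that a decomposition of width $k$ yields such an ordering in polynomial time.\footnote{Root the tree and pick a vertex $V$ whose topmost node $t$ is deepest. Each neighbor of $V$ occurs in the subtree rooted at $t$, and its own topmost node is no deeper than $t$, so it lies in the bag of $t$. Hence $V$ has at most $k$ neighbors, and removing $V$ from all bags gives a decomposition of the graph with $V$ eliminated. Repeat.}

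\paragraph*{Linear Programming.}
In polynomial time, one can decide whether a finite system of rational linear constraints has a real solution and, if so, find a rational one~\cite[Chapter~13]{Schrijver}. This includes strict inequalities: replace each $\ell<r$ by $\ell+\delta\le r$, and test whether the maximum of $\delta$ subject to $\delta\le 1$ exists and is positive.

\section{Satisfiability and Models on the Unit Interval}

For each of the three layers $\circledast$, we consider the following problem.

\infobox{\SAT{\circledast}\\
\textbf{Input:} A list $D$ of $d$ values and a formula $\phi\in\Lang{\circledast}$ with $n$ variables.\\
\textbf{Task:} Determine whether some SCM with domain $D$ satisfies all constraints of $\phi$.}

On the probabilistic layer, models have a convenient picture. A \emph{region} is a finite, possibly empty, union of intervals $[x,y)\subseteq[0,1)$. A \emph{step function} is a map $[0,1)\to D$ that takes each value on a region. Once every variable is given a step function, each proposition $\varepsilon$ holds on a region, and we read $\Pr(\varepsilon)$ as the length of that region.

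\begin{observation}\label{obs:step}
A formula in \Lang{prob} is satisfied by an SCM if and only if it is satisfied by some choice of step functions.
\end{observation}

\begin{proof}
Given an SCM, divide $[0,1)$ into intervals of lengths $\mathbb P(u)$, and let the variables take the outcome of $u$ on the interval of $u$. Given step functions, divide $[0,1)$ into finitely many intervals on which all of them are constant. Let one hidden variable pick an interval with probability equal to its length, and let $f_V$ return the value of $V$ there. Both translations preserve the value of every term.
\end{proof}

\section{Linear Constraints over Probabilistic Terms}\label{sec:main}

In this section, the linear constraints of a formula may contain real \emph{unknowns} alongside probabilistic terms. Unknowns do not count as variables and are not part of the primal graph. A \emph{solution} assigns a step function to each variable and a real number to each unknown so that all constraints hold. A formula without variables is therefore just an LP.

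\begin{redrule}
Let $V$ be a variable and $N$ its neighborhood in the current primal graph. Introduce a new unknown $p_{a,v}$ for all $a\in D^N$ and $v\in D$. Replace each term $\Pr(\varepsilon)$ that contains $V$ by the sum of those $p_{a,v}$ for which $\varepsilon$ is true when $N=a$ and $V=v$. Then delete $V$ and add the constraints
\begin{equation}\label{eq:cut}
p_{a,v}\ge0\quad(a\in D^N,\ v\in D),\qquad\qquad
\sum_{v\in D}p_{a,v}=\Pr(N=a)\quad(a\in D^N).
\end{equation}
\end{redrule}

The replaced terms mention only variables in $N\cup\{V\}$, so the rule is well defined. The new terms mention exactly the variables in $N$, so the effect on the primal graph is to eliminate $V$.

\begin{lemma}\label{lem:safe}
A formula has a solution if and only if it has one after the rule is applied.
\end{lemma}

\begin{proof}
Fix values for the old unknowns and step functions for all variables other than $V$. The regions $\{N=a\}$ partition $[0,1)$, and choosing a step function for $V$ means cutting each of them into $d$ regions, one per value of $V$. A region can be cut into regions of prescribed lengths exactly when these lengths are nonnegative and add up to its own: sweep through it from left to right. Hence numbers $p_{a,v}$ satisfy~\eqref{eq:cut} if and only if some step function for $V$ gives
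\[
p_{a,v}=\Pr(N=a\wedge V=v)\qquad\text{for all }a\in D^N,\ v\in D.
\]
Under these equations, every replaced term equals the sum that replaces it. So the fixed data extend to a solution of the old formula, by a choice of $V$, if and only if they extend to a solution of the new one, by a choice of the $p_{a,v}$.
\end{proof}

\begin{theorem}\label{thm:main}
Given an elimination ordering of $G_\phi$ of width at most $k$, an instance of \SAT{prob} can be decided in time $(|\phi|\,d^{k+1})^{\bigoh(1)}$. Consequently, the problem lies in $\mathsf{XP}$ for the parameter $\mathrm{tw}(\phi)$ and in $\mathsf{FPT}$ for the parameter $d+\mathrm{tw}(\phi)$.
\end{theorem}

\begin{proof}
Apply the rule to all variables in the given order, and solve the remaining LP. By Observation~\ref{obs:step} and Lemma~\ref{lem:safe}, it is feasible if and only if $\phi$ has a model.

Each of the $n$ rounds has $|N|\le k$, so it adds $\bigoh(d^{k+1})$ unknowns, constraints, and terms. Each occurrence of a term, whether original or added, is replaced only once, by a sum of at most $d^{k+1}$ unknowns. Thus the LP is built and solved in the stated time. An ordering for $k=\mathrm{tw}(\phi)$ can be found in time $2^{\bigoh(k^3)}|\phi|^{\bigoh(1)}$ (Section~\ref{sec:prelims}). This gives membership in $\mathsf{FPT}$, and also in $\mathsf{XP}$ because $d$ is at most the input size.
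\end{proof}

To obtain a model within the same time bound, take a rational solution of the LP and perform the cuts of Lemma~\ref{lem:safe}, treating the variables in reverse order. Each variable needs at most $(d-1)d^k$ new cut points. All of them are multiples of $1/M$, where $M$ is the least common denominator of the solution. Observation~\ref{obs:step} then gives an SCM with one hidden variable that takes at most $1+n(d-1)d^k\le nd^{k+1}$ values.

\begin{example}
Let $D=\{0,1\}$, and let $\phi$ consist of the two inequalities
\[
\Pr(X=1\wedge Y=1)\ \ge\ 2\Pr(Y=0\wedge Z=1)\ \ge\ \tfrac12 .
\]
The primal graph is the path $X,Y,Z$. Removing $X$ and $Z$, with nonnegative unknowns $p_{y,x}$ and $q_{y,z}$, gives
\[
p_{1,1}\ge2q_{0,1}\ge\tfrac12,\qquad p_{y,0}+p_{y,1}=\Pr(Y=y)=q_{y,0}+q_{y,1}\quad(y\in D).
\]
Removing $Y$ replaces $\Pr(Y=y)$ by an unknown $r_y\ge0$ and adds $r_0+r_1=1$. One solution has $r_0=q_{0,1}=p_{0,0}=p_{1,0}=\frac14$, $p_{1,1}=\frac12$, $r_1=q_{1,0}=\frac34$, and all other unknowns zero. The cuts make $Y=1$ on $[\frac14,1)$, then $Z=1$ on $[0,\frac14)$, and finally $X=1$ on $[\frac12,1)$, with value $0$ elsewhere.
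\end{example}

\section{Linear Constraints over Causal or Counterfactual Terms}\label{sec:causal}

Once the order of the variables is fixed, the two deeper layers translate into the first.

\begin{corollary}\label{cor:causal}
\SAT{counterfact} lies in $\mathsf{FPT}$ for the parameter $d+n$. Moreover, \SAT{causal} can be decided in time $n!\,(|\phi|\,d^{n})^{\bigoh(1)}$, and so lies in $\mathsf{XP}$ for the parameter $n$.
\end{corollary}

\begin{proof}
We try each of the $n!$ orders $V_1,\dots,V_n$. For each $1\le i\le n$ and each word $s\in D^{i-1}$, introduce a variable $R_s$ that stands for $f_{V_i}(u,s)$. Specifying the functions $f_{V_i}$ is the same as specifying every $R_s$ as a function of $u$. For an intervention $\gamma$ and a tuple $x\in D^n$ that agrees with it, let
\[
A(\gamma,x)\ :=\bigwedge_{i\,:\,V_i\text{ is not assigned by }\gamma}\bigl(R_{x_1\dots x_{i-1}}=x_i\bigr).
\]
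Evaluating $V_1,\dots,V_n$ in turn shows that $A(\gamma,x)$ holds exactly when the outcome under $\gamma$ is $x$. Hence $[\gamma]\,\varepsilon$ is equivalent to the disjunction of the mutually exclusive propositions $A(\gamma,x)$, taken over all $x$ that agree with $\gamma$ and satisfy $\varepsilon$. Substituting these disjunctions yields an instance of \SAT{prob} that is satisfiable if and only if $\phi$ has a model with the chosen order. It has size $(|\phi|\,d^n)^{\bigoh(1)}$ and at most $nd^{n-1}$ variables, which also bounds its treewidth. Theorem~\ref{thm:main} gives the first claim.

On the causal layer, replace each term $\Pr([\gamma]\,\varepsilon)$ by the sum of the corresponding terms $\Pr(A(\gamma,x))$ instead. Now $R_s$ and $R_t$ are adjacent only if one of $s,t$ is a prefix of the other. Eliminate longer words first. When $R_s$ is eliminated, its neighbors are indexed by proper prefixes of $s$. These are prefixes of one another, so the adjacency condition persists. There are at most $n-1$ of them, so Theorem~\ref{thm:main} applies with $k=n-1$.
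\end{proof}

\section{Concluding Remarks}

Both tractability theorems of~\cite{GGW} follow from one rule that removes one variable. We end with two comments on how far this extends.

\begin{itemize}
\item \textbf{Beyond Linear Constraints.} The proof of Lemma~\ref{lem:safe} does not depend on how terms are combined. It therefore also applies to polynomial constraints and to Boolean combinations of constraints. The hardness of those variants~\cite[Theorems~1 and~2]{GGW} lies entirely in the system over the reals that remains at the end.

\item \textbf{Constantly Many Variables.} The paper~\cite{GGW} closes by asking whether \SAT{counterfact} is in $\mathsf{XP}$ for the parameter $n$. It is not, unless $\mathsf P=\mathsf{NP}$. Given a Boolean formula $\Phi(z_1,\dots,z_r)$ with $r\ge2$, take two variables $X,Y$ over $D=\{1,\dots,r\}$, and obtain $\eta$ from $\Phi$ by replacing each $z_i$ with $[X=i]\,(Y=1)$. In a model of $\Pr(\eta)\ge1$, any $u$ of positive probability gives these events truth values that satisfy $\Phi$. Conversely, a satisfying assignment yields a model in which $X$ precedes $Y$, and $f_Y(u,i)$ is $1$ if $z_i$ is true and $2$ otherwise. So the problem is $\mathsf{NP}$-hard already for $n=2$.
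\end{itemize}

\begin{thebibliography}{99}
\small

\bibitem{AP} K.~A. Andersen and D.~Pretolani. Easy cases of probabilistic satisfiability. \emph{Ann. Math. Artif. Intell.}, 33(1):69--91, 2001.

\bibitem{BP} A.~Balke and J.~Pearl. Counterfactual probabilities: Computational methods, bounds and applications. In \emph{Proc. UAI}, pages 46--54, 1994.

\bibitem{BMS} A.~B\"armann, A.~Martin, and O.~Schneider. The bipartite Boolean quadric polytope with multiple-choice constraints. arXiv:2009.11674, 2020.

\bibitem{BM} D.~Bienstock and G.~Mu\~noz. LP formulations for polynomial optimization problems. \emph{SIAM J. Optim.}, 28(2):1121--1150, 2018.

\bibitem{Bodlaender} H.~L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. \emph{SIAM J. Comput.}, 25(6):1305--1317, 1996.

\bibitem{Dechter} R.~Dechter. Bucket elimination: A unifying framework for reasoning. \emph{Artif. Intell.}, 113:41--85, 1999.

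\bibitem{FHM} R.~Fagin, J.~Y. Halpern, and N.~Megiddo. A logic for reasoning about probabilities. \emph{Inf. Comput.}, 87:78--128, 1990.

\bibitem{GGW} R.~Ganian, M.~Gr\"undel, and S.~Wietheger. Gateways to tractability for satisfiability in Pearl's Causal Hierarchy. arXiv:2511.08091, 2025.

\bibitem{GKP} G.~Georgakopoulos, D.~Kavvadias, and C.~H. Papadimitriou. Probabilistic satisfiability. \emph{J. Complexity}, 4(1):1--11, 1988.

\bibitem{GKPV} C.~Guestrin, D.~Koller, R.~Parr, and S.~Venkataraman. Efficient solution algorithms for factored MDPs. \emph{J. Artif. Intell. Res.}, 19:399--468, 2003.

\bibitem{GKRW} A.~Gupte, T.~Kalinowski, F.~Rigterink, and H.~Waterer. Extended formulations for convex hulls of graphs of bilinear functions. arXiv:1702.04813, 2017.

\bibitem{KK} P.~Kolman and M.~Kouteck\'y. Extended formulation for CSP that is compact for instances of bounded treewidth. \emph{Electron. J. Combin.}, 22(4):P4.30, 2015. arXiv:1502.05361.

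\bibitem{KR} V.~Kuncak and M.~Rinard. The first-order theory of sets with cardinality constraints is decidable. arXiv:cs/0407045, 2004.

\bibitem{MII} M.~Moss\'e, D.~Ibeling, and T.~Icard. Is causal reasoning harder than probabilistic reasoning? \emph{Rev. Symb. Log.}, 17(1):106--131, 2024.

\bibitem{Pearl} J.~Pearl. \emph{Causality}. Cambridge University Press, 2nd edition, 2009.

\bibitem{Schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{SSK} P.~Suter, R.~Steiger, and V.~Kuncak. Sets with cardinality constraints in satisfiability modulo theories. In \emph{Proc. VMCAI}, 2011.

\bibitem{Vorobev} N.~N. Vorob'ev. Consistent families of measures and their extensions. \emph{Theory Probab. Appl.}, 7(2):147--163, 1962.

\bibitem{WJ} M.~J. Wainwright and M.~I. Jordan. Graphical models, exponential families, and variational inference. \emph{Found. Trends Mach. Learn.}, 1(1--2):1--305, 2008.

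\bibitem{Zuckerberg} M.~Zuckerberg. Geometric proofs for convex hull defining formulations. \emph{Oper. Res. Lett.}, 44(5):625--629, 2016.

\end{thebibliography}

\end{document}
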